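# Linear maps preserving the FB inequality associated with symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary point results for the Fischer–Burmeister merit function depend on how the Lyapunov operator acts on the inequality $z^2\succeq x^2+y^2$, with $z$ in a symmetric cone. We show that a linear map from a Euclidean Jordan algebra to Hermitian matrices preserves this inequality if and only if it sends orthogonal primitive idempotents to matrices with a positive semidefinite Jordan product. We then consider positive maps and the inequality $z^p\succeq x^p+y^p$ between elements of the cone, where $p\ge1$. Its preservation can always be tested on Jordan frames if and only if $p=1$, $2$ or $3$. It is preserved for every $p\ge1$ if and only if each Jordan frame is sent to commuting matrices.

*Keywords:* Fischer–Burmeister function; Symmetric cones; Lyapunov operator; Z-transformations; Operator concavity

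## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with symmetric cone $\mathcal K$, and let $\mathcal L(x)$ be the Lyapunov operator $y\mapsto x\circ y$ (see Section 2). Complementarity problems over $\mathcal K$ are often solved by minimizing the squared norm of the Fischer–Burmeister (FB) function

$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-(x+y).\tag{1}$$

The analysis of the resulting stationary points and Newton equations revolves around the implication

$$z^2\succeq x^2+y^2\ \Longrightarrow\ \mathcal L(z)^2\succeq\mathcal L(x)^2+\mathcal L(y)^2\qquad(x,y\in\mathbb V,\ z\in\mathcal K).\tag{2}$$

Fukushima, Luo and Tseng [7] proved it for second-order cones, and Tseng [18] used a weaker inequality for symmetric matrices. Pan, Chang and Chen [15] carried the weaker inequality through the classification of simple algebras, derived their stationary point conditions from it, and conjectured that (2) holds in every rank.

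These arguments compute with explicit formulas for $\mathcal L$, and they do not reveal which of its properties is responsible. We therefore ask: *which linear maps $\mathcal T$ from $\mathbb V$ to Hermitian matrices satisfy*

$$z^2\succeq x^2+y^2\ \Longrightarrow\ \mathcal T(z)^2\succeq\mathcal T(x)^2+\mathcal T(y)^2\qquad(x,y\in\mathbb V,\ z\in\mathcal K)?\tag{3}$$

The generalized FB functions [16] raise the same question for an exponent $p\ge1$. There we take $\mathcal T$ to be positive and consider

$$z^p\succeq x^p+y^p\ \Longrightarrow\ \mathcal T(z)^p\succeq\mathcal T(x)^p+\mathcal T(y)^p\qquad(x,y,z\in\mathcal K).\tag{4}$$

This paper gives three results.

- Implication (3) holds exactly when $\mathcal T(c)\mathcal T(c')+\mathcal T(c')\mathcal T(c)\succeq0$ for all orthogonal primitive idempotents $c,c'$ (Theorem 3.1). The proof rests on an identity that writes the defect in (3) as a sum and an integral over complementary pairs. It needs no classification, and (2) is a special case.
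- In particular, (3) need only be checked when $x,y,z$ share a Jordan frame. For (4), this reduction is valid for all algebras and all positive maps exactly when $p\in\{1,2,3\}$ (Theorem 3.2).
- A positive map satisfies (4) for all $p\ge1$ exactly when it sends every Jordan frame to commuting matrices (Theorem 3.3).

The closest earlier work belongs to matrix analysis. Implication (4) says that $a\mapsto\mathcal T(a^{1/p})^p$ is operator concave. On complex matrix algebras, the *trace* of this function is concave for every positive map, as Epstein [4] showed for congruences and Hiai [10] in general. Our question is thus when the trace can be removed. We use Epstein's idea of analytic continuation along a pencil, and we compute the boundary values. The resulting identity resembles Frenkel's formula [6] for the relative entropy.

## 2. Preliminaries

This section fixes the notation and proves two analytic lemmas. For Euclidean Jordan algebras we refer to Faraut and Korányi [5].

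The algebra $\mathbb V$ is finite-dimensional and need not be simple. It has product $\circ$, unit $e$, inner product $\langle x,y\rangle={\rm tr}(x\circ y)$ and cone of squares $\mathcal K$. We write $x\succeq y$ if $x-y\in\mathcal K$, and $x\succ y$ if $x-y\in{\rm int}\,\mathcal K$. A *Jordan frame* is a set of mutually orthogonal primitive idempotents with sum $e$. Every $x$ can be written as $\sum_j\lambda_jc_j$ for some Jordan frame. This defines $x_\pm=\sum_j\max\{\pm\lambda_j,0\}c_j$, $|x|=x_++x_-$, and the positive powers of $x$ when $x\in\mathcal K$.

We call $u,v$ *complementary* if $u,v\in\mathcal K$ and $\langle u,v\rangle=0$. Such elements are nonnegative combinations of two disjoint subsets of one Jordan frame; see [8, Prop. 6]. For a Jordan frame, the operators $\mathcal L(c_j)$ are positive semidefinite and commute [5, Chapters III and IV].

Let $\mathcal S_N$ and $\mathcal H_N$ be the algebras of real symmetric and complex Hermitian $N\times N$ matrices, with $A\circ B=\frac12(AB+BA)$. Matrices carry the spectral norm. A linear map $\mathcal T:\mathbb V\to\mathcal H_N$ is *positive* if $\mathcal T(x)\succeq0$ for all $x\in\mathcal K$. In an orthonormal basis of $\mathbb V$, the map $\mathcal L$ is an example. If $\mathcal T$ is positive, every $\mathcal T(x)$ vanishes on the kernel of $\mathcal T(e)$. Hence we may assume $\mathcal T(e)\succ0$ when convenient.

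For positive $\mathcal T$, put
$$\Theta_p(a):=\mathcal T(a^{1/p})^p\qquad(a\in\mathcal K).$$
This function is positive semidefinite and homogeneous of degree one. So (4) is equivalent to $\Theta_p(a+b)\succeq\Theta_p(a)+\Theta_p(b)$ on $\mathcal K$, and also to the concavity of $\Theta_p$. We say that (4) *holds on Jordan frames* if it holds whenever $x,y,z$ lie in the span of one Jordan frame.

Linear maps and polynomials on $\mathbb V$ are extended to the complexification $\mathbb V_{\mathbb C}$ in the usual way. A function on $\Pi=\{\zeta\in\mathbb C:{\rm Im}\,\zeta\ge0\}$ is called *regular* if it is continuous on $\Pi$ and holomorphic in the interior. All complex powers are principal.

**Lemma 2.1.** *Let $a,b\in\mathcal K$, $p>1$ and $\omega=\exp(i\pi/p)$. There is a regular function $R:\Pi\to\mathbb V_{\mathbb C}$ such that*
$$R(t)=(b+ta)_+^{1/p}+\omega\,(b+ta)_-^{1/p}\quad(t\in\mathbb R),\qquad\lim_{|\zeta|\to\infty}\zeta^{-1/p}R(\zeta)=a^{1/p}.$$

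**Proof.** Put $\alpha=1/p$. If $S$ is an operator on $\mathbb V_{\mathbb C}$ with $S+S^*\succeq0$, then $\|(\lambda I+S)^{-1}\|\le1/\lambda$ for $\lambda>0$. Hence $\|S(\lambda I+S)^{-1}\|\le\min\{2,\|S\|/\lambda\}$. By dominated convergence, Balakrishnan's integral [2]
$$S^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{\alpha-1}S(\lambda I+S)^{-1}\,d\lambda$$
is continuous on the closed cone of such operators. It is homogeneous of degree $\alpha$, and it gives the principal power when $S$ is normal.

For $\zeta\in\Pi$, the operator $S(\zeta)=-i[\mathcal L(b)+\zeta\mathcal L(a)]$ lies in this cone. Define $R(\zeta)=\exp(i\pi\alpha/2)S(\zeta)^\alpha e$. The same domination shows that $R$ is regular. If $t$ is real and $b+ta=\sum_j\lambda_jc_j$, then $S(t)c_j=-i\lambda_jc_j$. Since $e=\sum_jc_j$, the formula for $R(t)$ follows.

Finally, let $\zeta=\rho\exp(i\theta)$. As $\rho\to\infty$, the operator $S(\zeta)/\rho$ tends to $\exp(i(\theta-\pi/2))\mathcal L(a)$, uniformly for $\theta\in[0,\pi]$. Therefore $\rho^{-\alpha}R(\zeta)\to\exp(i\alpha\theta)a^\alpha$ uniformly. □

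**Lemma 2.2.** *Let $g:\Pi\to\mathbb C$ be regular.*

(a) *If ${\rm Im}\,g\ge0$ on $\mathbb R$ and $g(\zeta)=O(|\zeta|^\alpha)$ at infinity for some $\alpha<1$, then ${\rm Im}\,g\ge0$ on $\Pi$.*

(b) *If $g$ is real on $[0,\infty)$ and $g(\zeta)/\zeta\to\gamma$ at infinity, then, with an improper integral,*
$$g(1)-g(0)-\gamma=\frac1\pi\int_0^\infty\frac{{\rm Im}\,g(-t)}{t(1+t)}\,dt.$$

**Proof.** (a) Apply the Phragmén–Lindelöf theorem to $\exp(ig)$.

(b) The number $\gamma$ is real. By reflection, $h(\zeta)=g(\zeta)-g(0)-\gamma\zeta$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$. Integrate $h(\zeta)/[2\pi i\,\zeta(\zeta-1)]$ around the annulus $\varepsilon<|\zeta|<\rho$, slit along the negative axis. The result is $h(1)$. The two circles contribute $o(1)$, because $h(\zeta)=o(1)$ at zero and $h(\zeta)=o(|\zeta|)$ at infinity. The two sides of the slit give the stated integral over $[\varepsilon,\rho]$. □

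## 3. Main results

We begin with the identity that reduces arbitrary pairs of elements to complementary ones.

**Proposition 3.1.** (a) *Let $P$ be a real homogeneous polynomial of degree $m\ge2$ on $\mathbb V$, and let $a,b\in\mathcal K$. Put $u_t=(b-ta)_+^{1/m}$, $v_t=(b-ta)_-^{1/m}$ and $\omega=\exp(i\pi/m)$. Then $u_t,v_t$ are complementary, and*
$$P\big((a+b)^{1/m}\big)-P(a^{1/m})-P(b^{1/m})=\frac1\pi\int_0^\infty\frac{{\rm Im}\,P(u_t+\omega v_t)}{t(1+t)}\,dt.\tag{5}$$

(b) *Let $\beta$ be a real symmetric bilinear form on $\mathbb V$, let $x,y\in\mathbb V$, and let $z=(x^2+y^2)^{1/2}$. Then*
$$\begin{aligned}\beta(z,z)-\beta(x,x)-\beta(y,y)={}&4\beta(x_+,x_-)+4\beta(y_+,y_-)\\&+\frac2\pi\int_0^\infty\beta\big((y^2-tx^2)_+^{1/2},(y^2-tx^2)_-^{1/2}\big)\frac{dt}{t(1+t)}.\end{aligned}\tag{6}$$

**Proof.** (a) Take $R$ from Lemma 2.1 with $p=m$. The function $g(\zeta)=P(R(\zeta))$ is regular and is real on $[0,\infty)$. Also $g(\zeta)/\zeta\to P(a^{1/m})$. Lemma 2.2(b) now gives (5).

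(b) Apply (5) with $P(w)=\beta(w,w)$, $a=x^2$ and $b=y^2$. Then use ${\rm Im}\,P(u+iv)=2\beta(u,v)$ and $P(|x|)-P(x)=4\beta(x_+,x_-)$. □

We can now describe all maps that satisfy (3). Positivity is not assumed here.

**Theorem 3.1.** *For a linear map $\mathcal T:\mathbb V\to\mathcal H_N$, the following are equivalent.*

(a) *Implication (3) holds.*

(b) *$2\,\mathcal T(z-x)\circ\mathcal T(z-y)\succeq\mathcal T(z-x-y)^2$ whenever $z\in\mathcal K$ and $z^2\succeq x^2+y^2$.*

(c) *$\mathcal T(z-x)\circ\mathcal T(z-y)\succeq0$ whenever $z=(x^2+y^2)^{1/2}$.*

(d) *$\mathcal T(c)\circ\mathcal T(c')\succeq0$ for all orthogonal primitive idempotents $c,c'$.*

*If these conditions hold and $\mathcal T(w)$ is invertible for every $w\succ0$, then (a) and (b) also hold with $\succ$ in both hypothesis and conclusion.*

**Proof.** As in [15, Prop. 3.1], conditions (a) and (b) are equivalent because
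$$2\,\mathcal T(z-x)\circ\mathcal T(z-y)-\mathcal T(z-x-y)^2=\mathcal T(z)^2-\mathcal T(x)^2-\mathcal T(y)^2.\tag{7}$$
Clearly (b) implies (c).

Assume (c), and take $x=tc-c'$ and $y=0$ with $t>0$. Then $z=tc+c'$, so $\mathcal T(c')\circ[t\mathcal T(c)+\mathcal T(c')]\succeq0$. Dividing by $t$ and letting $t\to\infty$ gives (d).

Assume (d). By bilinearity, $\mathcal T(u)\circ\mathcal T(v)\succeq0$ for all complementary $u,v$. Fix $\xi\in\mathbb C^N$ and put $\beta(u,v)=\xi^*[\mathcal T(u)\circ\mathcal T(v)]\xi$. Every term on the right of (6) is then nonnegative. Given $x,y,z$ as in the hypothesis of (3), let $z_0=(x^2+y^2)^{1/2}$ and $w=(z^2-z_0^2)^{1/2}$. Applying (6) to the pairs $(x,y)$ and $(z_0,w)$ yields
$$\mathcal T(z)^2\succeq\mathcal T(x)^2+\mathcal T(y)^2+\mathcal T(w)^2.$$
This proves (a). Together with (7), it also proves the strict versions. □

The map $\mathcal L$ satisfies (d), since $\mathcal L(c)$ and $\mathcal L(c')$ are commuting positive semidefinite operators. Thus the constant $4$ in [15, Prop. 3.2] can be lowered to $2$, as conjectured there. By (c), this improvement is automatic for every linear map: if (b) holds with some positive constant in place of $2$, then it holds with $2$.

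Condition (d) also tells which maps can stand in for $\mathcal L$ in the Newton equation. Recall that operators $\mathcal F$ and $-\mathcal G$ on $\mathbb V$ are *column monotone* if $\mathcal Fu=\mathcal Gv$ implies $\langle u,v\rangle\ge0$. Consider
$$\mathcal F\,\mathcal T(z-x)+\mathcal G\,\mathcal T(z-y).\tag{8}$$
For $\mathcal T=\mathcal L$, this is the transposed Jacobian of the smoothed FB system, multiplied on the right by $-\mathcal L(z)$.

**Corollary 3.1.** *Let $\mathcal T$ be a linear map from $\mathbb V$ to the self-adjoint operators on $\mathbb V$, with $\mathcal T(w)$ invertible for $w\succ0$. Then condition (d) holds if and only if (8) is nonsingular whenever $z\in\mathcal K$, $z^2\succ x^2+y^2$, and $\mathcal F,-\mathcal G$ are column monotone.*

**Proof.** For $h\in\mathbb V$, put $u=\mathcal T(z-x)h$ and $v=-\mathcal T(z-y)h$. If (d) holds and $h\ne0$, the strict form of (b) gives $\langle u,v\rangle<0$. Hence $\mathcal Fu\ne\mathcal Gv$, and (8) is nonsingular.

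If (d) fails, so does (c). By continuity, $\langle u,v\rangle>0$ for some $h,x,y$ and $z=(x^2+y^2+\varepsilon e)^{1/2}$ with $\varepsilon>0$. Take $\mathcal G=I$ and $\mathcal F=\langle v,\cdot\rangle v/\langle u,v\rangle$. Then $\mathcal F,-\mathcal G$ are column monotone, and (8) annihilates $h$. □

The scalar form of the argument characterizes another familiar class. An operator $\mathcal A$ on $\mathbb V$ is a *Z-transformation* [9] if $\langle\mathcal Au,v\rangle\le0$ for all complementary $u,v$.

**Corollary 3.2.** *A self-adjoint operator $\mathcal A$ is a Z-transformation if and only if $a\mapsto\langle a^{1/2},\mathcal Aa^{1/2}\rangle$ is convex on $\mathcal K$. Consequently, let $q_j(x)=\langle x,\mathcal A_jx\rangle-\langle b_j,x\rangle+\gamma_j$, where the $\mathcal A_j$ are self-adjoint Z-transformations and $b_j\in\mathcal K$. Then*
$$\min\{q_0(x):\ q_1(x)\le0,\dots,q_k(x)\le0,\ x\in\mathcal K\}$$
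*is a convex program in the variable $a=x^2$, and each of its local minimizers is global.*

**Proof.** The function is homogeneous of degree one, so it is convex exactly when it is subadditive. For a Z-transformation, subadditivity follows from (5). Conversely, subadditivity at $u^2$ and $v^2$, with $u,v$ complementary, gives $\langle\mathcal Au,v\rangle\le0$.

For $b\in\mathcal K$, the operator $-\langle b,\cdot\rangle b$ is a Z-transformation. Hence $\langle b,a^{1/2}\rangle^2$ is concave, and so is its square root $\langle b,a^{1/2}\rangle$. Thus each $q_j(a^{1/2})$ is convex. Finally, $x\mapsto x^2$ is a homeomorphism of $\mathcal K$. □

For the nonnegative orthant, this is the hidden convexity behind the exact relaxations of Zhang [19] and of Kim and Kojima [12]. For $\mathbb V=\mathcal H_n$, the convexity can also be derived from two known results: Hiai's extension [10, Theorem 1.1] of Lieb's theorem [14] to positive maps, and the fact that $\exp(-t\mathcal A)$ preserves $\mathcal K$ for $t\ge0$ [17]. That gives another proof of (d)⇒(a) for this algebra. Identity (6) covers all algebras and gives the defect exactly.

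We turn to a general exponent. The next two lemmas prepare the counterexamples. Let $\Delta=\{(\sigma,\tau):\sigma,\tau\ge0,\ \sigma+\tau=1\}$.

**Lemma 3.1.** *Let $p>1$. Let $U(\sigma,\tau,s)$ be an upper triangular complex matrix, linear in $(\sigma,\tau)$ and affine in $s$, whose diagonal part $D$ is positive definite on $\Delta\times[0,1]$. For small $\varepsilon>0$ there are a constant matrix $E_\varepsilon\succ0$ and a Hermitian matrix $W_\varepsilon(\sigma,\tau,s)$, linear in $(\sigma,\tau)$, affine in $s$ and positive definite on $\Delta\times[0,1]$, such that*
$$E_\varepsilon W_\varepsilon^{\,p}E_\varepsilon\to UD^{p-2}U^*\qquad(\varepsilon\to0),$$
*uniformly on $\Delta\times[0,1]$ together with all derivatives.*

**Proof.** Put $H=U+U^*-D$ and
$$(W_\varepsilon)_{jl}=\varepsilon^{-\max\{j,l\}+p|j-l|/2}H_{jl},\qquad E_\varepsilon={\rm diag}(\varepsilon^{pj/2}).$$
Fix $k$. We seek an eigenvalue $\varepsilon^{-k}\theta_k$ of $W_\varepsilon$ with an eigenvector $v^k$ whose entries are $\varepsilon^{p|l-k|/2}y_l$, where $y_k=1$. After rescaling, row $j$ of the eigenvalue equation reads
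$$\sum_l\varepsilon^{\kappa_{jl}}H_{jl}y_l=\varepsilon^{\max\{j,k\}-k}\theta_ky_j,\qquad\kappa_{jl}=\max\{j,k\}-\max\{j,l\}+p\,d_{jl},$$
where $d_{jl}$ is the distance from $l$ to the interval with endpoints $j$ and $k$.

Since $p>1$, all $\kappa_{jl}$ are nonnegative. For $j\le k$ we have $\kappa_{jl}=0$ exactly when $l=k$, and for $j>k$ exactly when $k\le l\le j$. The limiting system is therefore
$$U_{jk}=\theta_ky_j\quad(j\le k),\qquad\sum_{l=k}^jH_{jl}y_l=0\quad(j>k).$$
It has a unique solution, in which $\theta_k=U_{kk}$ and $y_j=U_{jk}/U_{kk}$ for $j<k$. Its Jacobian in the unknowns $\theta_k$ and $(y_j)_{j\ne k}$ is triangular with nonzero diagonal, when row $k$ is listed first.

Treat the positive powers of $\varepsilon$ as independent small parameters. The implicit function theorem and compactness give solutions for small $\varepsilon$, and these converge to the limiting solution with all derivatives in $(\sigma,\tau,s)$. The eigenvalues $\varepsilon^{-k}\theta_k$ are real, and for small $\varepsilon$ they are positive and distinct. Hence $W_\varepsilon\succ0$ and
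$$E_\varepsilon W_\varepsilon^{\,p}E_\varepsilon=\sum_k\frac{\theta_k^p}{\|v^k\|^2}\,(\varepsilon^{-pk/2}E_\varepsilon v^k)(\varepsilon^{-pk/2}E_\varepsilon v^k)^*.$$
Here $\|v^k\|\to1$. The entries of $\varepsilon^{-pk/2}E_\varepsilon v^k$ are $y_l$ for $l\le k$ and $\varepsilon^{p(l-k)}y_l$ for $l>k$. So this vector tends to the $k$th column of $U$ divided by $U_{kk}$, and the assertion follows. □

**Lemma 3.2.** *Let $p>1$ and $p\ne2,3$. There are positive definite matrices $A,B$ such that $\partial_\sigma\partial_\tau(\sigma A+\tau B)^p$ is positive semidefinite on $\Delta$, positive definite at both endpoints, and singular at some other point of $\Delta$.*

**Proof.** It suffices to find $U$ as in Lemma 3.1 for which $M=\partial_\sigma\partial_\tau(UD^{p-2}U^*)$ has three properties:

(i) $M\succ0$ on $\Delta$ when $s=0$;

(ii) $M\succ0$ at the endpoints of $\Delta$ for all $s\in[0,1]$;

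(iii) $M$ has a negative eigenvalue at the midpoint of $\Delta$ when $s=1$.

Indeed, for small $\varepsilon$ these properties pass to $\partial_\sigma\partial_\tau W_\varepsilon^{\,p}$. Let $s_0$ be the least $s$ for which this matrix fails to be positive definite somewhere on $\Delta$. Then $A=W_\varepsilon(1,0,s_0)$ and $B=W_\varepsilon(0,1,s_0)$ are as required.

In both constructions below, $U=D$ when $s=0$. Then $M=p(p-1)D^{p-2}(\partial_\sigma D)(\partial_\tau D)\succ0$, so (i) holds.

*Case 1: $(p-2)(p-3)>0$.* Take $U=(\sigma+\tau)I+s(\tau-\sigma)J$, with $J$ strictly upper triangular. Writing $\mu=\tau-\sigma$, we have on $\Delta$
$$M=p(p-1)I+(p-1)(p-2)s\mu\,(J+J^*)+s^2\big[(p-2)(p-3)\mu^2-2\big]JJ^*.$$
Choose $\gamma$ with
$$\gamma\,[2-(p-2)(p-3)]<p(p-1)<2\gamma.$$
Then (ii) and (iii) hold if $\|J\|^2=\gamma$ and $\|J+J^*\|$ is below a positive bound depending only on $p$ and $\gamma$.

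The existence of such $J$ is classical; see Kahan [11]. Let $J_0$ be the strictly upper triangular $N\times N$ matrix with entries $i/(l-j)$ for $l>j$. Hilbert's inequality gives $\|J_0+J_0^*\|\le\pi$, while testing on the all-ones vector gives $\|J_0\|\ge\log N-1$. Take $J=\sqrt\gamma\,J_0/\|J_0\|$ with $N$ large.

*Case 2: $2<p<3$.* Put $q=p-2$ and choose $\gamma$ with $2^{q-1}p^2<\gamma<p^2$. For small $\delta>0$, let $\nu=s\sqrt{\gamma\delta}$, $w_2=\sigma+\delta\tau$, $w_3=\delta\sigma+\tau$, and
$$U=\begin{pmatrix}\sigma+\tau&\nu\tau&\nu\sigma\\0&w_2&0\\0&0&w_3\end{pmatrix}.$$
Then
$$UD^qU^*=\begin{pmatrix}(\sigma+\tau)^p+\nu^2(\tau^2w_2^q+\sigma^2w_3^q)&\nu\tau w_2^{p-1}&\nu\sigma w_3^{p-1}\\\nu\tau w_2^{p-1}&w_2^p&0\\\nu\sigma w_3^{p-1}&0&w_3^p\end{pmatrix}.$$
We have $M_{23}=0$ and $M_{jj}=p(p-1)\delta w_j^q>0$ for $j=2,3$. Thus the least eigenvalue of $M$ has the sign of the Schur complement
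$$\chi=M_{11}-M_{12}^2/M_{22}-M_{13}^2/M_{33}.$$
At the endpoint $(1,0)$,
$$M=(p-1)\begin{pmatrix}p+q\nu^2\delta^{q-1}&\nu&(p-1)\nu\delta^q\\\nu&p\delta&0\\(p-1)\nu\delta^q&0&p\delta^{q+1}\end{pmatrix},\qquad\chi=\frac{p-1}{p}\big[p^2-s^2\gamma(1+\delta^q)\big].$$
The other endpoint is symmetric, so (ii) holds for small $\delta$.

At the midpoint with $s=1$, let $\delta\to0$. Then $M_{11}\to p(p-1)$, and $M_{1j}^2/M_{jj}\to2^{-q}\gamma(p-1)/p$ for $j=2,3$. Hence $\chi\to\frac{p-1}{p}(p^2-2^{1-q}\gamma)<0$, which gives (iii). □

**Theorem 3.2.** *Let $p\ge1$.*

(a) *If $p\in\{1,2,3\}$, then on every Euclidean Jordan algebra, a positive map that satisfies (4) on Jordan frames satisfies (4). For $p=3$, this happens exactly when*
$$\mathcal T(u)^2\mathcal T(v)+\mathcal T(u)\mathcal T(v)\mathcal T(u)+\mathcal T(v)\mathcal T(u)^2\succeq0\quad\text{for all complementary }u,v.\tag{9}$$

(b) *For every other $p$, there is a positive map on $\mathbb R\times\mathcal S_2$ that satisfies (4) on Jordan frames but does not satisfy (4).*

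**Proof.** (a) For $p=1$, every positive map satisfies (4). For $p=2$, the choice $x=c$, $y=c'$, $z=c+c'$ gives condition (d) of Theorem 3.1.

Let $p=3$. Taking $x=u$, $y=tv$, $z=u+tv$ and letting $t\downarrow0$ gives (9). Conversely, assume (9) and put $P(w)=\xi^*\mathcal T(w)^3\xi$. If $C(u,v)$ denotes the matrix in (9) and $\omega=\exp(i\pi/3)$, then for complementary $u,v$,
$${\rm Im}\,P(u+\omega v)=\tfrac{\sqrt3}{2}\,\xi^*[C(u,v)+C(v,u)]\xi\ge0.$$
By (5), $\Theta_3$ is superadditive.

(b) Take $A,B$ from Lemma 3.2 and define the positive map
$$\mathcal T(\alpha,X)=\alpha\,A\otimes I_2+B\otimes X.$$
The function $Q(\alpha,t)=(\alpha^{1/p}A+t^{1/p}B)^p$ is homogeneous of degree one. For $\alpha,t>0$, its mixed derivative $Q_{\alpha t}$ is a positive multiple of the matrix in Lemma 3.2 at the corresponding point of $\Delta$. By Euler's relations, the second derivative of $Q$ in a direction $(h,k)$ is
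$$-\frac{(th-\alpha k)^2}{\alpha t}\,Q_{\alpha t}\preceq0.\tag{10}$$
So $Q$ is concave, and hence superadditive, on the closed quadrant.

Every Jordan frame of $\mathbb R\times\mathcal S_2$ has the form $(1,0),(0,C_1),(0,C_2)$, and
$$\Theta_p(\alpha,t_1C_1+t_2C_2)=Q(\alpha,t_1)\otimes C_1+Q(\alpha,t_2)\otimes C_2.$$
Therefore (4) holds on Jordan frames.

Suppose that (4) holds in general. By Lemma 3.2 and (10), there are $\xi\ne0$ and $t_0>0$ such that $\varphi(t)=\xi^*Q(1,t)\xi$ satisfies $\varphi''(t_0)=0$. With $\eta=(1,1)^T$, the function
$$f(X)=\eta^T\varphi(X)\eta=(\xi\otimes\eta)^*\Theta_p(1,X)(\xi\otimes\eta)$$
is smooth and concave on the positive definite matrices in $\mathcal S_2$. Fix a positive $t\ne t_0$, and let $X$ have diagonal $(t_1,t)$ and off-diagonal entry $r$. At $r=0$,
$$f=\varphi(t_1)+\varphi(t),\qquad\partial_rf=2\,\frac{\varphi(t_1)-\varphi(t)}{t_1-t}.$$
At $(t_1,r)=(t_0,0)$, the Hessian of $f$ is negative semidefinite and $\partial_{t_1}^2f=0$. Hence $\partial_{t_1}\partial_rf=0$ there, which means that
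$$\varphi(t)=\varphi(t_0)+\varphi'(t_0)(t-t_0).$$
Since $t$ was arbitrary, $\varphi''\equiv0$. By (10) and continuity, $\xi^*[\partial_\sigma\partial_\tau(\sigma A+\tau B)^p]\xi$ vanishes on all of $\Delta$. This contradicts positive definiteness at the endpoints. □

For spectral functions, convexity can be tested on a Jordan frame by the theorems of Davis [3] and Baes [1]. Theorem 3.2 is of a different kind, since $\Theta_p$ is not assumed to have any invariance and the validity of the test depends on the exponent.

It remains to treat all exponents together. Condition (d) of Theorem 3.1 does not force commutativity: for any linear $\mathcal T_0$, it holds for $x\mapsto{\rm tr}(x)I+\varepsilon\mathcal T_0(x)$ when $\varepsilon$ is small. A large exponent, however, forces approximate commutativity, with a bound independent of all dimensions.

**Proposition 3.2.** *Let $m\ge3$ be an integer, and let a positive map $\mathcal T$ satisfy (4) on Jordan frames for some $p\ge m$. Then, for complementary $u,v$,*
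$$\|\mathcal T(u)\mathcal T(v)-\mathcal T(v)\mathcal T(u)\|\le2\tan(\pi/m)\,\|\mathcal T(u)\|\,\|\mathcal T(v)\|.$$

**Proof.** Assume $\mathcal T(e)\succ0$. For $\delta>0$, put $x=u+\delta e$, $A=\mathcal T(x)\succ0$ and $B=\mathcal T(v)$. Implication (4) with $y=0$ and $z=x+tv$ gives $(A+tB)^p\succeq A^p$ for $t\ge0$. By the Löwner–Heinz inequality, $(A+tB)^m\succeq A^m$. Differentiating at $t=0$, we get
$$\sum_{k=0}^{m-1}A^kBA^{m-1-k}\succeq0.\tag{11}$$

For $1\le k<m$, let $\omega_k=\exp(i(\pi/2-k\pi/m))$ and $\Gamma_k(X)=\omega_kAX+\bar\omega_kXA$. These maps commute. The scalar identity
$$\sum_{k=0}^{m-1}\lambda^k\mu^{m-1-k}=\prod_{k=1}^{m-1}(\omega_k\lambda+\bar\omega_k\mu)$$
shows that the matrix in (11) is $\Gamma_1\cdots\Gamma_{m-1}(B)$. Since ${\rm Re}\,\omega_k>0$, the inverse
$$\Gamma_k^{-1}(X)=\int_0^\infty\exp(-t\omega_kA)\,X\exp(-t\bar\omega_kA)\,dt$$
preserves positive semidefiniteness. Hence $\Gamma_k(B)\succeq0$ for each $k$. For $k=1$ and $k=m-1$, this reads
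$$\sin(\pi/m)(AB+BA)\succeq\pm\,i\cos(\pi/m)(AB-BA).$$
Take norms and let $\delta\to0$. □

**Theorem 3.3.** *For a positive map $\mathcal T:\mathbb V\to\mathcal H_N$, the following are equivalent.*

(a) *Implication (4) holds for every $p\ge1$.*

(b) *Implication (4) holds on Jordan frames for an unbounded set of exponents $p$.*

(c) *$\mathcal T(c)$ and $\mathcal T(c')$ commute for all orthogonal primitive idempotents $c,c'$.*

*In this case, for all $p\ge1$, $x,y\in\mathbb V$ and $z\in\mathcal K$,*
$$z^p\succeq|x|^p+|y|^p\ \Longrightarrow\ \mathcal T(z)^p\succeq|\mathcal T(x)|^p+|\mathcal T(y)|^p.\tag{12}$$

**Proof.** Clearly (a) implies (b), and (b) implies (c) by Proposition 3.2.

Assume (c). We may suppose that $p>1$ and $\mathcal T(e)\succ0$. Let $a,b\succ0$, and take $R$ and $\omega$ from Lemma 2.1. Let $\Sigma\subset\mathbb C$ be the convex cone generated by $1$ and $\omega$, that is,
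$$\Sigma=\{\lambda:\ {\rm Im}\,\lambda\ge0,\ {\rm Im}(-\bar\omega\lambda)\ge0\}.$$
For each $\xi\in\mathbb C^N$, the regular function $\xi^*\mathcal T(R(\zeta))\xi$ is $O(|\zeta|^{1/p})$ at infinity. It maps $\mathbb R$ into $\Sigma$, because $\mathcal T$ is positive. By two applications of Lemma 2.2(a), it maps $\Pi$ into $\Sigma$.

Fix $\varepsilon>0$ and put $Y(\zeta)=\mathcal T(R(\zeta))+\varepsilon I$. The spectrum of $Y(\zeta)$ lies in $\varepsilon+\Sigma$, which is contained in $\Sigma$ and avoids $(-\infty,0]$. Therefore $g(\zeta)=\xi^*Y(\zeta)^p\xi$ is regular, and it is real on $[0,\infty)$. The arguments of $\zeta^{1/p}$ and of the eigenvalues of $Y(\zeta)$ all lie in $[0,\pi/p]$. Hence
$$Y(\zeta)^p/\zeta=\big(\zeta^{-1/p}Y(\zeta)\big)^p\to\Theta_p(a)\qquad(|\zeta|\to\infty),$$
where we used $\mathcal T(a^{1/p})\succ0$.

For real $t$ we have $Y(t)=\varepsilon I+\mathcal T(u)+\omega\mathcal T(v)$ with $u,v$ complementary. By (c), this matrix is normal. So $Y(t)^p$ is normal with spectrum in $\Pi$, and ${\rm Im}\,g(t)\ge0$. Lemma 2.2(b) now gives
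$$\big[\mathcal T((a+b)^{1/p})+\varepsilon I\big]^p\succeq\Theta_p(a)+\big[\mathcal T(b^{1/p})+\varepsilon I\big]^p.$$
Letting $\varepsilon\to0$ and extending to $a,b\in\mathcal K$ by continuity proves (a).

Finally, $\mathcal T(x_+)$ and $\mathcal T(x_-)$ are commuting positive semidefinite matrices, so $|\mathcal T(x)|^p\preceq\mathcal T(|x|)^p$. Thus (12) follows from (4). □

Theorem 3.3 applies to $\mathcal L$ on every Euclidean Jordan algebra, including the exceptional one, and so extends (2) to all exponents $p\ge1$. For $\mathcal L$ on $\mathcal S_n$ or $\mathcal H_n$, this special case also follows from the concavity of the Kubo–Ando power means [13]. When $\mathbb V$ has rank two, orthogonal primitive idempotents satisfy $c+c'=e$, so condition (c) holds for every positive map with $\mathcal T(e)=I$. The second-order cone inequality of [7, Prop. 3.4] is therefore shared by all such maps, for every $p\ge1$.
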